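# CYCLIC GAMES AND A SHORT PROOF OF THE REDUCTION TO CANONICAL FORM

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Gurvich–Karzanov–Khachiyan theorem that a finite deterministic zero-sum cyclic (mean-payoff) game with real edge costs can be brought to canonical form by a potential transformation. The potential comes from one application of Brouwer's theorem to a cube. For a game with $n$ positions, the largest absolute cost grows by a factor of at most $2n-1$, and this factor is best possible.

## 1. Introduction.

Gurvich, Karzanov and Khachiyan /1/ showed that the costs of a cyclic game can be changed, without affecting the cost of any cycle, so that greedy play becomes optimal for both players. We prove this theorem by requiring the potentials of the vertices to be spaced out in the reverse order of their own greedy payoffs. Such a potential exists for a reason that has nothing to do with games, and two inequalities show that it gives a canonical form.

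Let $G=(V,E)$ be a digraph with $n\geqslant1$ vertices, in which loops are permitted and every vertex $v$ has a non-empty set $V(v)$ of successors. Let $V$ be the disjoint union of a set $A$ of White positions and a set $B$ of Black positions, and let $c:E\to\mathbb R$ be a cost function. We call $(G,A,B,c)$ a *game network*. Starting from a vertex $v_0$, the players build an infinite path $v_0v_1\ldots$, the owner of $v_i$ choosing $v_{i+1}\in V(v_i)$. White wants the means

$$\bar c_t=\frac1t\sum_{i=0}^{t-1}c(v_iv_{i+1})$$

to be large as $t\to\infty$, and Black wants them to be small. A strategy is *stationary* if its choice depends on the current vertex alone.

A *potential* is any function $\varepsilon:V\to\mathbb R$. It defines the cost function

$$c_\varepsilon(vu)=c(vu)+\varepsilon(v)-\varepsilon(u),$$

which is said to be *equivalent* to $c$. As in /1/, for a cost function $c'$ we write

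$$\operatorname{ext}(c',v)=\begin{cases}\max\{c'(vu):u\in V(v)\},&v\in A,\\ \min\{c'(vu):u\in V(v)\},&v\in B.\end{cases}$$

An edge $vu$ with $c'(vu)=\operatorname{ext}(c',v)$ is *extremal*, and $\mathrm{VEXT}(c',v)$ is the set of ends $u$ of the extremal edges leaving $v$. The largest absolute value of a function is denoted by $\|\cdot\|_\infty$.

**Theorem.** For every game network $(G,A,B,c)$ with $n$ vertices the following assertions hold.

1. There are a function $p:V\to\mathbb R$ and a cost function $c'$ equivalent to $c$ such that

   a) $p(v)=\operatorname{ext}(c',v)$ for every $v\in V$;

   b) $p(u)=p(v)$ whenever $u\in\mathrm{VEXT}(c',v)$;

   c) $p(u)\leqslant p(v)$ whenever $v\in A$ and $u\in V(v)$;

   d) $p(u)\geqslant p(v)$ whenever $v\in B$ and $u\in V(v)$;

   e) $\|c'\|_\infty\leqslant(2n-1)\|c\|_\infty$.

2. All pairs $(p,c')$ with $c'$ equivalent to $c$ that satisfy a)–d) have the same function $p$.

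This is the theorem of /1/, where e) is stated with the factor $2n$. A function $c'$ satisfying a)–d) is a *canonical form* of $c$, and $p(v)$ is the *price* of the position $v$.

**Corollary.** Let $c'$ be a canonical form of $c$. By always moving along edges extremal for $c'$, White ensures $\liminf\bar c_t\geqslant p(v_0)$ and Black ensures $\limsup\bar c_t\leqslant p(v_0)$, whatever the opponent does. In particular, each player has a stationary strategy that is optimal from all initial positions.

The proof in /1/ is algorithmic. It combines an iterative procedure, shown to terminate by a lexicographic argument, with recursion on subnetworks, a bound on the potentials from total unimodularity, and a passage to the limit. The existence of optimal stationary strategies also has combinatorial proofs /2, 3/, which do not aim at the canonical form. Games on complete bipartite graphs go back to Moulin /4/. There the price is constant, and a fixed-point proof for this case is mentioned in /1/.

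The shortest earlier route to a)–d) that we know is analytic. One solves the discounted game, fixes strategies that remain optimal along discount factors tending to 1, and expands the values in a Laurent series. A sufficiently large multiple of the leading coefficient is then added to the constant term. Arguments of this type underlie Kohlberg's theorem on invariant half-lines /5/ and the canonical form for games with chance positions of Boros, Elbassioni, Gurvich and Makino /6/. The bound e) then needs a further argument. Potentials that certify the signs of the prices can also be obtained from energy games or by recursion; see Ohlmann /7/.

Our purpose is to obtain a)–e) together, directly for real costs. The proof of part 1 uses no strategies, cycles, induction, discounting or limits. We add three comments.

1. The only outside result in the proof is Brouwer's theorem: *a continuous map of a closed finite-dimensional cube into itself has a fixed point.* It is applied in Section 2 to prove a lemma about arbitrary continuous maps. A remark at the end of Section 3 shows that the case we need also follows from the contraction principle.

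2. Large potential differences between positions of different price are a familiar feature of the earlier proofs. There they are arranged once the prices have been found, whereas here they are imposed from the start and produce the prices. We have not met the lemma, or this use of it, elsewhere. The device in its proof, a step followed by projection back onto a convex set, is the standard one for variational inequalities (cf. /8/). The summation along a play that gives the corollary and part 2 is also standard, and the bound $2(n-1)\|c\|_\infty$ on the potentials already occurs in /1/.

3. Ours is an existence proof, and we make no claim about running time. For algorithms, see /1/ and the recent work /9/.

## 2. An auxiliary lemma.

**Lemma.** Let $V$ be a set of $n\geqslant1$ elements, let $K>0$, and let $F:\mathbb R^V\to\mathbb R^V$ be continuous. There is a point $\varepsilon\in[0,(n-1)K]^V$ such that $p=F(\varepsilon)$ satisfies, for all $v,u\in V$,

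$$p(v)<p(u)\quad\Longrightarrow\quad\varepsilon(v)-\varepsilon(u)\geqslant K.\tag{1}$$

The idea is to give each element a bonus $K$ for every element that is ahead of it in $p$, and to allow partial bonuses for ties.

*Proof.* Consider the cube of arrays $x$ with one entry $x(v,w)\in[0,K]$ for each ordered pair of distinct elements of $V$. To an array $x$ attach

$$\varepsilon(v)=\sum_{w\ne v}x(v,w)\in[0,(n-1)K],\qquad p=F(\varepsilon).$$

Replace every entry $x(v,w)$ by the point of $[0,K]$ nearest to $x(v,w)+p(w)-p(v)$. This defines a continuous map of the cube into itself. At a fixed point,

$$x(v,w)=K\ \text{ if }p(w)>p(v),\qquad x(v,w)=0\ \text{ if }p(w)<p(v).$$

Suppose that $p(v)<p(u)$, and put $U=\{w:p(w)\geqslant p(u)\}$. Then $x(v,w)=K$ for $w\in U$, and $x(u,w)=0$ for $w\notin U$. Since $u\in U$, we obtain $\varepsilon(v)\geqslant K|U|$ and $\varepsilon(u)\leqslant K(|U|-1)$, which gives (1). ∎

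## 3. Proof of the theorem and sharpness of the bound.

*Proof of part 1.* Put $C=\|c\|_\infty$. If $C=0$, take $c'=c$ and $p=0$. Otherwise apply the lemma with $K=2C$ to the continuous map with components

$$F_v(\varepsilon)=\operatorname{ext}(c_\varepsilon,v),\qquad v\in V.\tag{2}$$

For the resulting $\varepsilon$, put $c'=c_\varepsilon$ and $p=F(\varepsilon)$. Then a) holds by definition, and e) holds because any two potentials differ by at most $2(n-1)C$.

Let $w$ be a vertex of least potential. Every edge leaving $w$ has $c'(wu)\leqslant c(wu)\leqslant C$, so $p(w)\leqslant C$. By (1), no vertex has a larger value of $p$ than $w$. Thus $p\leqslant C$ on all of $V$. A vertex of greatest potential shows in the same way that $p\geqslant-C$.

Now (1) gives, for every edge $vu$,

$$p(u)>p(v)\quad\Longrightarrow\quad c'(vu)\geqslant-C+2C\geqslant p(u)>p(v),$$

$$p(u)<p(v)\quad\Longrightarrow\quad c'(vu)\leqslant C-2C\leqslant p(u)<p(v).$$

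By a), neither conclusion is possible for an extremal edge, the first is impossible for $v\in A$, and the second is impossible for $v\in B$. This proves b), c) and d). ∎

*Proof of the corollary and of part 2.* Let $p$ and $c'=c_\varepsilon$ satisfy a)–d), and let White use only extremal edges. Every edge $vu$ of the play then satisfies $c'(vu)\geqslant p(v)$ and $p(u)\geqslant p(v)$. This follows from a) and b) if $v\in A$, and from a) and d) if $v\in B$. Hence every edge of the play has $c'$-cost at least $p(v_0)$, and summation gives

$$\bar c_t\geqslant p(v_0)+\frac{\varepsilon(v_t)-\varepsilon(v_0)}{t}.$$

So $\liminf\bar c_t\geqslant p(v_0)$. The argument for Black is symmetric, and the corollary follows.

Let $(q,c'')$ be a second pair satisfying a)–d), with $c''$ equivalent to $c$. Starting from any $v_0$, let White use edges extremal for $c'$ and Black use edges extremal for $c''$. Then

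$$p(v_0)\leqslant\liminf\bar c_t\leqslant\limsup\bar c_t\leqslant q(v_0).$$

Exchanging the two pairs gives $p=q$. ∎

The proof of the theorem is complete. Let us check that the factor in e) cannot be lowered for any $n$. For $n=1$ we always have $c'=c$. For $n\geqslant2$, take a directed cycle $w_1w_2\ldots w_nw_1$ of Black positions with all costs equal to $1$, and add a loop of cost $-1$ at $w_n$. By the corollary, all prices equal $-1$. For $i<n$ the edge $w_iw_{i+1}$ is the only one leaving $w_i$, so it has cost $-1$ in every canonical form $c'$. The total cost of the cycle remains $n$. Therefore $c'(w_nw_1)=2n-1$, while $\|c\|_\infty=1$.

**Remark.** For the map (2) and $K=2C>0$, the lemma can also be proved without Brouwer's theorem, at the expense of a limit. We use Shapley's discounting /10/ and then shorten the large gaps between potentials. Related control of potentials and their gaps is used in the pumping algorithm of /11/.

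Let $\delta>0$. The quantity $F_v(y)-y(v)$ is the maximum or the minimum of $c(vu)-y(u)$ over $u\in V(v)$. Hence $y\mapsto(y-F(y))/(1+\delta)$ is a contraction in the norm $\|\cdot\|_\infty$. Its fixed point $y=y_\delta$ satisfies $F(y)=-\delta y$. So $F_v(y)$ is greatest at a vertex of least potential, where it is at most $C$, and least at a vertex of greatest potential, where it is at least $-C$. Thus $\|F(y)\|_\infty\leqslant C$.

Arrange the values of $y$ in increasing order. Shorten to $2C$ every gap between consecutive values that exceeds $2C$, and translate so that the least value is $0$. The result is a potential $\varepsilon_\delta\in[0,2(n-1)C]^V$. Differences $y(v)-y(u)$ of absolute value at most $2C$ are unchanged, and

$$y(v)-y(u)>2C\quad\Longrightarrow\quad\varepsilon_\delta(v)-\varepsilon_\delta(u)\geqslant2C.\tag{3}$$

Consequently, if the cost of an edge changes in passing from $c_y$ to $c_{\varepsilon_\delta}$, then either it was greater than $C$ and remains at least $C$, or it was less than $-C$ and remains at most $-C$. Since $|F_v(y)|\leqslant C$, the extremal edges leaving $v$ keep their cost, and no edge leaving $v$ crosses the level $F_v(y)$. Hence $F(\varepsilon_\delta)=F(y_\delta)=-\delta y_\delta$.

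Choose a sequence $\delta\to0$ along which $\varepsilon_\delta$ converges to some $\varepsilon\in[0,2(n-1)C]^V$. Then $-\delta y_\delta\to p=F(\varepsilon)$. If $p(v)<p(u)$, then $y_\delta(v)-y_\delta(u)\to+\infty$, and (3) gives $\varepsilon(v)-\varepsilon(u)\geqslant2C$. This is (1).
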